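# Optimal treatment assignment under capacity constraints at every rate of regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner must assign treatments in fixed shares after estimating their effects. Sunada and Izumi (2025) show that the Bayesian rule is average optimal within a restricted class of rules, provided that utility is directionally differentiable and that optimal allocations are separated in welfare from all others. Separation holds only when all allocations tie. We remove all three restrictions and bound excess risk relative to the minimal risk, so that no rate of regret has to be specified. For smooth likelihoods we also identify the minimal average risk, uniformly over bounded utilities, and show that a Gaussian quasi-Bayesian rule attains it. The tool is a Gaussian representation theorem with multiplicative error $1+o(1)$ and remainder $e^{-\kappa_n}$. It holds for every $\kappa_n=o(n^{1/3})$, and this range is sharp. Finally, we quantify what the plug-in rule loses at kinks of the utility.

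## 1. Introduction

Vouchers, hospital beds and training places come in fixed numbers, and their effects have to be estimated. Sunada and Izumi (2025), henceforth SI, describe a feasible allocation as a coupling of the covariate distribution with a prescribed distribution of treatments. Their main result, Theorem 3.3, is that maximizing posterior welfare over couplings is asymptotically average optimal.

Three restrictions limit that result.

- Optimal couplings must beat all others by a fixed margin. Because couplings can be mixed, this forces every coupling to be optimal at the true parameter.
- Competing rules must select an exactly optimal coupling with probability tending to one. With continuous covariates there may be no such rule.
- Utility must be directionally differentiable, uniformly in covariates and treatments.

Removing these restrictions raises a question of scale. Even for continuously differentiable utilities, the minimal average regret can be of order $n^{-\beta}$ for any $\beta>1/2$. A fixed normalization may then give every rule infinite risk, or give zero risk to rules of very different quality. We therefore work with relative errors and obtain three results.

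First, the Bayesian rule is average optimal against all rules, for every bounded utility and all marginals (Theorem 3.2). The averaging can be global or local, and the assumptions are weaker than those of SI.

Second, under a smoothness condition on the likelihood, the minimal average risk is asymptotic to an explicit Gaussian integral, at whatever polynomial rate that integral vanishes (Theorem 3.3). The Gaussian quasi-Bayesian rule attains this value. The proof rests on a multiplicative comparison of the sample with a Gaussian experiment, whose range of validity we determine (Theorem 2.2).

Third, SI argue that the plug-in rule might fail when utility has kinks. We bound its excess risk above and below by surface integrals. The bounds coincide when tie-breaking is immaterial, and they then give a necessary and sufficient condition for optimality at order $1/n$ (Theorem 3.6).

### 1.1. Related literature

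Local average optimality of treatment rules goes back to Hirano and Porter (2009). Christensen, Moon and Schorfheide (2023) prove it for Bayesian and quasi-Bayesian rules with finitely many actions and directionally differentiable payoffs, and show that plug-in rules can fail. Xu (2024) treats continuous decisions by expanding the loss. SI, the closest work, bring this framework to the capacity constraints studied by Bhattacharya and Dupas (2012).

Several papers obtain sharp asymptotics from a local expansion of the loss or of the value function. They include Johnson and Truax (1974) on Bayes tests, Requadt, Li and Munk (2025) on locally polynomial losses, and Fang, Ridder and Xie (2026) on penalized assignment. Yang and Yuan (2026) find local minimax constants at general rates for welfare that is linear in a mean, assuming that the value function has a scaling limit. Theorems 3.2(i) and 3.3 require no expansion, linearity or scaling limit.

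Le Cam (1986) approximates regular experiments by Gaussian ones in total variation, which transfers bounded risks up to an additive $o(1)$. Puhalskii and Spokoiny (1998) treat very small risks on a logarithmic scale. Theorem 2.2 transfers very small risks with their leading constants.

Several devices in our proofs are borrowed. Insensitivity to a locally flat prior is the stable estimation principle of Edwards, Lindman and Savage (1963). The posterior tail bound follows Schwartz (1965) and Ibragimov and Has'minskii (1981). Changing measure to the value of an estimator is the idea behind the density approximations of Durbin (1980) and Barndorff-Nielsen (1983). Resampling data given a perturbed estimator appears in Barber and Janson (2022). The exponent $1/3$ corresponds to Cramér's classical zone of normal approximation.

### 1.2. Structure of the paper

Section 2 sets out the model and the representation theorem. Section 3 contains the optimality results, Section 4 works through two examples, and Section 5 concludes. The theorems are proved in the appendices.

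### 1.3. Notation

We write $\sigma=n^{-1/2}$ and $u_\pm=\max(\pm u,0)$. A standard normal scalar is denoted by $\xi$. Positive constants $c,C$ may change from line to line. A Markov kernel $\mathsf T$ maps a law $P$ to $\mathsf TP$.

A function $w(\theta,x,t)$ is *uniformly directionally differentiable* at $\theta_0$ if
$$\{w(\theta_0+s_jh_j,x,t)-w(\theta_0,x,t)\}/s_j\to\dot w_{\theta_0}(x,t;h)$$
uniformly in $(x,t)$ whenever $s_j\downarrow0$ and $h_j\to h$. The derivative is then continuous in $h$, and the convergence is uniform over bounded $h$.

## 2. Setting

### 2.1. The planner's preferences

Covariates and treatments lie in compact metric spaces $\mathcal X$ and $\mathcal T$. The parameter lies in an open set $\Theta\subset\mathbb R^k$. A *utility* is a function $w:\Theta\times\mathcal X\times\mathcal T\to[0,1]$ that is Borel in $\theta$ and continuous in $(x,t)$. Other bounded ranges are handled by rescaling.

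**Example 2.1.** Let $m(\theta,x,t)$ be a conditional mean outcome. The robust utility that SI build from Adjaho and Christensen (2023) is
$$w=\lambda m+(1-\lambda)\max\{m-\varepsilon,\;y_\ell(t)\},$$
where $y_\ell(t)$ is the lowest possible outcome. With continuous covariates the kink moves with $x$, and uniform directional differentiability can fail. ∎

### 2.2. The planner's problem as optimal transport

The covariate distribution $F_X$ and the treatment shares $F_T$ are given. The set $\mathcal M$ of their couplings is convex, and it is compact and metrizable under weak convergence. Define welfare, maximal welfare and regret by
$$W(\theta,\mu)=\int w(\theta,x,t)\,d\mu,\qquad W^*(\theta)=\max_{\mu\in\mathcal M}W(\theta,\mu),\qquad L(\theta,\mu)=W^*(\theta)-W(\theta,\mu).$$
All three are set to zero for $\theta\notin\Theta$. Let $A(\theta)=\{\mu:L(\theta,\mu)=0\}$. By compactness, for every continuous $F:\mathcal M\to\mathbb R$,
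$$\max_{\mu\in\mathcal M}\{F(\mu)-\sqrt n\,L(\theta,\mu)\}\to\max_{\mu\in A(\theta)}F(\mu).\tag{2.1}$$

### 2.3. The data generating process

The data $Z^n=(Z_1,\dots,Z_n)$ are i.i.d. from $P_\theta$ on a Polish space, with jointly measurable densities $p_\theta$. Let $H(\theta,\theta')=\|\sqrt{p_\theta}-\sqrt{p_{\theta'}}\|_2$.

**Assumption 2.1.** (i) The model is differentiable in quadratic mean at every $\theta$, with nonsingular information $I_\theta$. (ii) Locally, $H(\theta,\theta')\le C|\theta-\theta'|$. (iii) If $P_{\theta_j}$ converges weakly to $P_\theta$, then $\theta_j\to\theta$.

SI's Assumption 3.1 implies this one, since $H^2$ is at most the Kullback–Leibler divergence. It is all that the optimality of the Bayesian rule requires of the model. For the Gaussian approximations we add the following, where $\ell_n(\theta)=\sum_i\log p_\theta(Z_i)$.

**Assumption 2.2.** (i) The densities are positive and $\log p_\theta(z)$ is $C^3$ in $\theta$. Each point of $\Theta$ has a neighborhood $N$ on which the derivatives of orders one to three are bounded by a function $B(z)$ with $\sup_{\theta\in N}\mathbb E_\theta e^{aB}<\infty$ for some $a>0$.

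(ii) The estimator $\hat\theta_n$ takes values in $\Theta$. For each compact $K\subset\Theta$ and $\delta>0$ there are $c,C$ with
$$\sup_{\theta\in K}P^n_\theta\big(|\hat\theta_n-\theta|>\delta\ \text{ or }\ \nabla\ell_n(\hat\theta_n)\ne0\big)\le Ce^{-cn}.$$

Given (i), the maximum likelihood estimator satisfies (ii) when the log-likelihood is concave in some smooth parametrization. This covers regular exponential families and the Tobit model with bounded covariates used by SI (Olsen, 1978).

Let $N_{\theta,n}=N(\theta,I_\theta^{-1}/n)$.

**Theorem 2.2.** *Let Assumptions 2.1 and 2.2 hold.*

*(i) Let $K\subset\Theta$ be compact and $0\le\kappa_n=o(n^{1/3})$. There are Markov kernels $\mathsf T_n,\mathsf S_n$ and numbers $\varepsilon_n\to0$ such that, for all large $n$, all $\theta\in K$ and all measurable $f$ with values in $[0,1]$,*
$$\int f\,d(\mathsf T_nP^n_\theta)\le(1+\varepsilon_n)\int f\,dN_{\theta,n}+e^{-\kappa_n},\tag{2.2}$$
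$$\int f\,d(\mathsf S_nN_{\theta,n})\le(1+\varepsilon_n)\int f\,dP^n_\theta+e^{-\kappa_n}.\tag{2.3}$$

*(ii) In the Poisson model with mean $\theta$ and $K=[1,2]$, if $\kappa_n=\kappa n^{1/3}$ for some $\kappa>0$, then no kernels satisfy either inequality with $\varepsilon_n\to0$.*

*Proof.* See Appendix B. ∎

A randomized coupling has the same expected regret as its average. Hence any rule in either experiment is matched by a rule in the other whose risk, at every $\theta\in K$, is at most $1+\varepsilon_n$ times as large, plus $e^{-\kappa_n}$. In particular, minimax regrets over any subset of $K$ agree to this accuracy. Unlike SI's Proposition 2.4, the theorem does not require the rules to converge in law.

## 3. Optimal decisions

### 3.1. Decision theoretic framework and rules

A *rule* is any measurable map $\mu_n$ from data to $\mathcal M$. Its risk is $R(\mu_n,\theta)=\mathbb E_\theta L(\theta,\mu_n(Z^n))$. SI rank rules by the lower limit of
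$$\int\sqrt n\,R(\mu_n,\theta_0+\sigma h)\,\pi(\theta_0+\sigma h)\,dh=n^{(k+1)/2}\int R(\mu_n,\theta)\pi(\theta)\,d\theta.\tag{3.1}$$
This can diverge for every rule (Example 4.1). We keep the averaging, drop the normalization, and let the weight differ from the planner's prior.

A *weight* is a nonnegative continuous function $\rho$ on $\mathbb R^k$ with compact support. We use either of two schemes.

- *Global averaging:* $b_n=1$ and $\rho_n=\rho$, with all weights supported in $\Theta$.
- *Local averaging at $\theta_0$:* $\rho_n(\theta)=b_n^{-k}\rho((\theta-\theta_0)/b_n)$, where $b_n\to0$ and $nb_n^2\to\infty$.

The second scheme spreads the local parameter $h$ over a growing region, approximating the flat weight of Hirano and Porter. Define
$$r_n(\mu_n;\rho)=\int R(\mu_n,\theta)\rho_n(\theta)\,d\theta,\qquad r_n^*(\rho)=\inf_{\mu_n}r_n(\mu_n;\rho).$$
The infimum runs over all rules, including those tailored to $\rho$, $\theta_0$ and $b_n$.

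**Assumption 3.1.** The prior has a positive continuous probability density $\pi$ on $\Theta$.

Let $\Pi_n$ be the posterior, and let $\phi_n(\cdot\mid y)$ be the density of $N_{y,n}$. Put
$$g_n(y,\mu)=\int L(\theta,\mu)\phi_n(\theta\mid y)\,d\theta,\qquad g_n(y)=\min_{\mu}g_n(y,\mu),\qquad G_n(\rho)=\int g_n(y)\rho_n(y)\,dy.$$
The *Bayesian rule* $\mu_n^B$ maximizes $\int W(\theta,\mu)\,d\Pi_n(\theta)$. The *Gaussian rule* $\mu_n^G$ minimizes $g_n(\hat\theta_n,\mu)$. The *plug-in rule* $\mu_n^P$ selects from $A(\hat\theta_n)$. Each solves one transport problem. Ties may be broken in any measurable way, so no penalty is needed.

### 3.2. Optimality results for the Bayesian rule

SI's Assumption 3.6 requires $\sup_{\nu\notin A(\theta_0)}W(\theta_0,\nu)<W^*(\theta_0)$.

**Proposition 3.1.** *This condition holds only if $A(\theta_0)=\mathcal M$.*

*Proof.* If $\mu\in A(\theta_0)$ and $\nu\notin A(\theta_0)$, then $(1-s)\mu+s\nu$ has regret $sL(\theta_0,\nu)$. This is positive and tends to zero as $s\downarrow0$. ∎

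From now on, $\rho$ and $\chi$ are weights with $\chi>0$ on the closed support of $\rho$, and either averaging scheme is fixed.

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold.*

*(i) For every $\varepsilon>0$ there are $c,C,n_0$, not depending on the utility or the marginals, such that for $n\ge n_0$,*
$$r_n(\mu_n^B;\rho)\le r_n^*(\rho)+\varepsilon\,r_n^*(\chi)+Ce^{-cnb_n^2}.$$
*In particular, $r_n(\mu^B_n;\rho)/r_n^*(\rho)\to1$ whenever $r_n^*(\chi)=O(r_n^*(\rho))$ and $\log r_n^*(\rho)=o(nb_n^2)$.*

*(ii) Suppose that $w$ is uniformly directionally differentiable at $\theta_0$. Let $\Delta_n=\sigma I_{\theta_0}^{-1}\sum_is(Z_i)$, where $s$ is the score at $\theta_0$, and let*
$$F(d,\mu)=\iint\dot w_{\theta_0}(x,t;u)\,d\mu\;dN(d,I_{\theta_0}^{-1})(u).$$
*Then for every $h$, in $P^n_{\theta_0+\sigma h}$-probability,*
$$\sqrt n\,L(\theta_0,\mu_n^B)\to0\qquad\text{and}\qquad F(\Delta_n,\mu_n^B)-\max_{\mu\in A(\theta_0)}F(\Delta_n,\mu)\to0.$$

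*Proof.* See Appendix A. ∎

Part (ii) says that the Bayesian rule asymptotically solves SI's limit problem, now for an arbitrary set $A(\theta_0)$. The next theorem identifies the minimal risk.

**Theorem 3.3.** *Let Assumptions 2.1, 2.2 and 3.1 hold, and let $0\le\kappa_n=o(\min\{n^{1/3},nb_n^2\})$. There are $\varepsilon_n\to0$ and $n_0$, not depending on the utility or the marginals, such that for $n\ge n_0$ each of*
$$r_n^*(\rho),\qquad r_n(\mu_n^B;\rho),\qquad r_n(\mu_n^G;\rho)$$
*differs from $G_n(\rho)$ by at most $\varepsilon_nG_n(\chi)+e^{-\kappa_n}$.*

*Proof.* See Appendix C. ∎

Under global averaging, all three risks are therefore $(1+o(1))G_n(\rho)$ as soon as $G_n(\chi)=O(G_n(\rho))$ and $G_n(\rho)\ge\exp\{-o(n^{1/3})\}$. The utility and the capacities may vary with $n$.

**Remark 3.4.** The term involving $\chi$ cannot be dropped. Suppose that the support of $\rho$ ends exactly at the boundary of a region where one coupling is optimal. A constant rule then has $r_n(\mu_n;\rho)=0$, while the Bayesian rule still errs near that boundary.

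**Remark 3.5.** SI also conclude that the Bayesian rule belongs to their class $\mathcal D$, which requires $\sqrt nP^n_{\theta_0}(\mu_n\notin A(\theta_0))\to0$ at every $\theta_0$. Without separation this class can be empty (Example 4.1). The first limit in Theorem 3.2(ii) takes the place of that requirement.

### 3.3. Asymptotic behavior of the plug-in rule

In this subsection averaging is global, and $\mathcal H$ is $(k-1)$-dimensional surface measure (counting measure if $k=1$).

**Assumption 3.2.** The set $\mathcal T$ is finite. There is a finite union $\Gamma$ of relatively closed $C^1$ hypersurfaces in $\Theta$, any two meeting in an $\mathcal H$-null set, such that:

(i) locally, $w(\cdot,x,t)+C|\cdot|^2$ is convex for some $C$ not depending on $(x,t)$;

(ii) off $\Gamma$, the Hessian $\nabla^2_\theta w$ exists and is jointly continuous, and it is bounded on $(K\setminus\Gamma)\times\mathcal X\times\mathcal T$ for each compact $K\subset\Theta$;

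(iii) $w$ is uniformly directionally differentiable at each point of $\Gamma$.

Example 2.1 satisfies this when $\mathcal X\times\mathcal T$ is finite, $m$ is bounded and $C^2$, and its kinks lie on such a set $\Gamma$.

Let $y\in\Gamma$ have unit normal $\nu_y$. For $\mu\in A(y)$, define the slopes of regret on the two sides of $\Gamma$:
$$a_\pm(\mu)=\lim_{s\downarrow0}L(y\pm s\nu_y,\mu)/s.$$
These are nonnegative, and by (2.1) each vanishes for some $\mu\in A(y)$. Let $\underline a_+$ and $\overline a_+$ be the minimum and maximum of $a_+$ over $\{\mu\in A(y):a_-(\mu)=0\}$. Define $\underline a_-$ and $\overline a_-$ symmetrically. With $\Psi(u)=\mathbb E(u+\xi)_+$, put
$$v_y=\nu_y^\top I_y^{-1}\nu_y,\qquad c_y=\int_{\mathbb R}\min_{\mu\in A(y)}\{a_+(\mu)\Psi(u)+a_-(\mu)\Psi(-u)\}\,du.$$

**Theorem 3.6.** *Under Assumptions 2.1, 2.2 and 3.2, $r_n^*(\rho)=O(1/n)$. The sequence $n\{r_n(\mu_n^P;\rho)-r_n^*(\rho)\}$ is bounded, and all its limit points lie between*
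$$\int_\Gamma\rho\,v_y\Big(\frac{\underline a_++\underline a_-}4-c_y\Big)d\mathcal H(y)\qquad\text{and}\qquad\int_\Gamma\rho\,v_y\Big(\frac{\overline a_++\overline a_-}4-c_y\Big)d\mathcal H(y).$$
*The first expression in parentheses is nonnegative. It vanishes exactly when*
$$\underline a_+=\underline a_-=\min_{\mu\in A(y)}\{a_+(\mu)+a_-(\mu)\}.\tag{3.2}$$

*Proof.* See Appendix D. ∎

Every plug-in rule is thus strictly suboptimal if (3.2) fails on a subset of $\Gamma\cap\{\rho>0\}$ of positive surface measure. When $\underline a_\pm=\overline a_\pm$ almost everywhere, the bounds coincide, and (3.2) is necessary and sufficient for an excess risk of $o(1/n)$. A kink at which the optimal coupling is unique costs nothing at this order.

## 4. Examples

Both examples use global averaging and a scalar model satisfying Assumptions 2.1 and 2.2.

**Example 4.1 (Every power occurs).** Let $\mathcal X=\mathcal T$ be the complex unit circle with uniform marginals. Take $\Theta=(0,1)$ and $w=-|t-e^{i\theta}x|^\gamma$ with $\gamma>0$. Utility depends on $(x,t)$ only through $t/x$, and every rotation is feasible. Hence, locally uniformly in $y$,
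$$g_n(y)=\min_{r}\int_\Theta|e^{ir}-e^{i\theta}|^\gamma\phi_n(\theta\mid y)\,d\theta\sim(nI_y)^{-\gamma/2}\,\mathbb E|\xi|^\gamma,$$
because $\mathbb E|u+\xi|^\gamma$ is smallest at $u=0$. For $\rho\not\equiv0$, Theorem 3.3 gives
$$r_n^*(\rho)\sim r_n(\mu_n^B;\rho)\sim n^{-\gamma/2}\,\mathbb E|\xi|^\gamma\int\rho(y)I_y^{-\gamma/2}\,dy.$$
For $1<\gamma<2$ the utility is continuously differentiable, yet (3.1) diverges for every rule.

The sets $A(\theta)$ are distinct singletons. Since the laws $P_\theta^n$ are mutually absolutely continuous, a sequence of rules can give positive probability to only countably many of them. So $\mathcal D$ is empty. ∎

**Example 4.2 (Differentiability does not protect the plug-in rule).** Two groups have equal size, and half of the population can be treated. Let $\Theta=(-1,1)$ and $\rho(0)>0$. Treatment has no effect in the second group. In the first its effect is $2(a\theta_+^\gamma-b\theta_-^\gamma)$, with $a,b,\gamma>0$.

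Treating only the second group has regret $a\theta_+^\gamma$, and treating only the first has regret $b\theta_-^\gamma$. Substituting $y=u(nI_0)^{-1/2}$ in $G_n$ and using dominated convergence gives
$$r_n^*(\rho)\sim\rho(0)(nI_0)^{-(\gamma+1)/2}\min_uQ(u),\qquad Q(u)=\frac{a\,\mathbb E(u+\xi)_+^{\gamma+1}+b\,\mathbb E(u+\xi)_-^{\gamma+1}}{\gamma+1}.$$
Here $Q(u)$ is the cost of switching between the groups at $u$. The plug-in rule switches at zero, so by (C.1) below its risk has the same form with $Q(0)$ in place of the minimum.

Since $Q'(0)=(a-b)\mathbb E\xi_+^\gamma$, the plug-in rule is suboptimal whenever $a\ne b$. The limiting risk ratio diverges as $b/a\to0$. This includes all $\gamma>1$, for which utility is continuously differentiable. ∎

## 5. Conclusion

Average optimality of the Bayesian assignment rule needs neither separation, nor differentiability, nor a restriction on competing rules. With a smooth likelihood, one Gaussian formula gives the minimal risk for all bounded utilities. The formula and the optimality of the Gaussian rule are proved here under stronger conditions on the model than those of SI. We have not treated their semiparametric extension.

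## Appendix A. Proof of Theorem 3.2

### A.1. Preliminaries

**Lemma A.1.** *Let $K$ be compact, let its closed $\delta$-neighborhood lie in $\Theta$, and let $c_0>0$. There are $c,C$ with the following property. If $\theta\in K$, $0<r\le\delta$, and $H(\theta,\theta')\ge c_0|\theta-\theta'|$ whenever $r<|\theta-\theta'|\le\delta$, then*
$$\mathbb E_\theta\,\Pi_n\{\theta':|\theta'-\theta|>r\}\le Ce^{-cnr^2}.$$

*Proof.* Put $M=\sqrt n\,r$. We may assume $M\ge1$. Let $U(h)=\prod_i(p_{\theta+\sigma h}/p_\theta)(Z_i)$. The $L^1$ distance between two $n$-fold product densities is at most $2\sqrt nH$, and their affinity is $(1-H^2/2)^n$. So for $|h|,|h'|\le\delta\sqrt n$,
$$\mathbb E_\theta|U(h)-U(h')|\le C|h-h'|,\qquad \mathbb E_\theta\sqrt{U(h)}\le e^{-c_0^2|h|^2/2}\ \text{ if }|h|>M.$$

*Denominator.* Let $D=\int_{|h|\le1}U$. For $0<\eta\le1$, the average of $|U-1|$ over $\{|h|\le\eta\}$ has expectation at most $C\eta$. Markov's inequality gives $P^n_\theta(D<c\eta^k)\le C\eta$.

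*Intermediate region.* Let $N=\int_{M<|h|\le\delta\sqrt n}U$, and let $N_j$ be the part with $j\le|h|<j+1$. Partition that part into at most $Cj^ks^{-k}$ cells of diameter at most $s\le1$. Comparing $U$ with its value at one point of each cell gives
$$\mathbb E_\theta\sqrt{N_j}\le Cj^ks^{-k}e^{-c_0^2j^2/2}+C(j^ks)^{1/2}.$$
Take $s=e^{-c_0^2j^2/(4k)}$ and sum over $j\ge\lfloor M\rfloor$. Then $\mathbb E_\theta\sqrt N\le Ce^{-cM^2}$.

*Distant region.* Fix $\theta_1\in K$. By Assumption 2.1(iii), finitely many bounded continuous functions $f_i$ and some $\beta>0$ satisfy $\max_i|P_{\theta'}f_i-P_{\theta_1}f_i|\ge3\beta$ whenever $|\theta'-\theta_1|>\delta/2$. Let the test $\varphi_n$ reject when the sample mean of some $f_i$ is more than $2\beta$ from $P_{\theta_1}f_i$. For $\theta$ near $\theta_1$, Hoeffding's inequality gives
$$\mathbb E_\theta\varphi_n+\sup_{|\theta'-\theta|>\delta}\mathbb E_{\theta'}(1-\varphi_n)\le Ce^{-cn}.$$
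A finite cover makes the constants uniform on $K$. Hence $N'=\int_{|h|>\delta\sqrt n}U(h)\pi(\theta+\sigma h)\,dh$ satisfies $\mathbb E_\theta(1-\varphi_n)N'\le Cn^{k/2}e^{-cn}$.

The posterior probability in question is at most $\min\{1,C(N+N')/D\}$. Using $\min(1,x)\le\sqrt x$ and $n\ge M^2/\delta^2$, its expectation is at most $C\eta+C\eta^{-k/2}e^{-cM^2}$. Choose $\eta=e^{-cM^2/k}$. ∎

For every weight $\rho'$, every $\eta>0$ and all large $n$, the lemma yields
$$\sup_{\theta\in\operatorname{supp}\rho'_n}\mathbb E_\theta\,\Pi_n\{|\theta'-\theta|>\eta b_n\}\le Ce^{-cnb_n^2}.\tag{A.1}$$
For global averaging, take $r=\delta\le\eta$, so that the hypothesis on $H$ is vacuous. For local averaging, differentiability in quadratic mean gives, for some $c_0>0$,
$$H(\theta,\theta')\ge2c_0|\theta-\theta'|-o(|\theta-\theta_0|+|\theta'-\theta_0|).$$
If $\theta\in\operatorname{supp}\rho_n'$ and $|\theta-\theta'|>\eta b_n$, then $|\theta-\theta_0|+|\theta'-\theta_0|\le C|\theta-\theta'|$. The hypothesis therefore holds with $r=\eta b_n$ and a small fixed $\delta$.

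### A.2. Proof

*(i)* Write $\rho\prec\rho'$ if $\rho'>\rho$ on the support of $\rho$. We claim that in this case, for all large $n$ and every rule $\mu_n$,
$$r_n(\mu_n^B;\rho)\le r_n(\mu_n;\rho')+Ce^{-cnb_n^2}.\tag{A.2}$$

Put $f=\rho_n/\pi$ and $f'=\rho'_n/\pi$. By uniform continuity, there is $\eta>0$ such that, for large $n$, $f(\theta_1)\le f'(\theta_2)$ whenever $|\theta_1-\theta_2|\le2\eta b_n$. Let $q(\theta)$ be the supremum of $f$ over the ball of radius $\eta b_n$ around $\theta$. Then $f\le q\le f'$.

Draw $\theta$ from $\pi$, the data from $P_\theta^n$, and $\theta'$ from $\Pi_n$. Given the data, $\theta$ and $\theta'$ are independent posterior draws. Outside the event $E=\{|\theta-\theta'|>\eta b_n\}$ we have $f(\theta')\le q(\theta)\le f'(\theta')$. By symmetry and (A.1),
$$\mathbb Ef(\theta')1_E=\mathbb Ef(\theta)1_E\le\mathbb Eq(\theta)1_E\le\mathbb Ef'(\theta)1_E\le\tau:=Ce^{-cnb_n^2}.$$
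Since $0\le L\le1$,
$$
\begin{aligned}
r_n(\mu_n^B;\rho)=\mathbb Ef(\theta')L(\theta',\mu_n^B)&\le\mathbb Eq(\theta)L(\theta',\mu_n^B)+\tau\\
&\le\mathbb Eq(\theta)L(\theta',\mu_n)+\tau\le r_n(\mu_n;\rho')+2\tau.
\end{aligned}
$$
The middle inequality holds because the conditional expectation given the data factors, and $\mu_n^B$ minimizes posterior regret. This proves (A.2).

Now write $\rho=(\rho-s)_++\min(\rho,s)$. For small $s>0$ we have $(\rho-s)_+\prec\rho$ and $\min(\rho,s)\prec\varepsilon\chi$. Apply (A.2) to each term, take infima over rules, and add.

*(ii)* By contiguity it suffices to take $h=0$. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Under Assumptions 2.1(i) and 3.1, and given uniformly consistent tests such as those above, it states that the posterior law of $\sqrt n(\theta-\theta_0)$ is within $o_P(1)$ of $N(\Delta_n,I_{\theta_0}^{-1})$ in total variation.

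For small $\delta$, Lemma A.1 applies at $\theta_0$ for every $r\le\delta$. Directional differentiability and boundedness give $|W(\theta,\mu)-W(\theta_0,\mu)|\le C\min\{|\theta-\theta_0|,\delta\}$. The posterior tails are therefore negligible, and uniformly in $\mu$,
$$\sqrt n\int\{W(\theta,\mu)-W^*(\theta_0)\}\,d\Pi_n=F(\Delta_n,\mu)-\sqrt nL(\theta_0,\mu)+o_P(1).$$
Consequently,
$$F(\Delta_n,\mu_n^B)-\sqrt nL(\theta_0,\mu_n^B)\ge\max_{A(\theta_0)}F(\Delta_n,\cdot)-o_P(1).$$
Since $F$ is continuous and $\Delta_n$ is tight, $L(\theta_0,\mu_n^B)\to0$ in probability. So the distance from $\mu_n^B$ to $A(\theta_0)$ vanishes in probability, and $F(\Delta_n,\mu_n^B)\le\max_{A(\theta_0)}F(\Delta_n,\cdot)+o_P(1)$. Together with the last display, this gives both claims. ∎

## Appendix B. Proof of Theorem 2.2

### B.1. An approximate factorization

Fix a compact set $K\subset\Theta$ and a compact neighborhood $K'\subset\Theta$ of $K$. Let $M=M_n\to\infty$ with $M=o(n^{1/6})$, and put $\eta=M^{-2}$. The symbol $\tau_n$ denotes any bound of the form $Ce^{-cM^2}$. Let $\mathsf T_n(\cdot\mid z)$ be the uniform law on the ball of radius $\sigma\eta$ around $\hat\theta_n(z)$.

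**Lemma B.1.** *For large $n$ there is a kernel $\mathsf S_n$ such that, for $\theta\in K$,*
$$P_\theta^n(dz)\,\mathsf T_n(dy\mid z)=(1+o(1))\,1\{|y-\theta|\le\sigma M\}\,\phi_n(\theta\mid y)\,dy\;\mathsf S_n(dz\mid y)+J_\theta(dz,dy).$$
*The $o(1)$ is uniform in $(\theta,y,z)$, and $J_\theta$ is a nonnegative measure of mass at most $\tau_n$. For $y\in K'$, the law $\mathsf S_n(\cdot\mid y)$ is concentrated on $\{|\hat\theta_n-y|\le\sigma\eta\}$.*

*Proof.* If $|f|$ is bounded by a polynomial in $B$, Fubini's theorem gives, along short segments $\theta_s$ from $\theta$ to $\theta'$,
$$\mathbb E_{\theta'}f-\mathbb E_\theta f=\int_0^1\mathbb E_{\theta_s}\big[f\,(\theta'-\theta)^\top\nabla\log p_{\theta_s}\big]\,ds.$$
This justifies differentiation under the expectation. So the score has mean zero and covariance $I_\theta$, the Hessian of $\log p_\theta$ has mean $-I_\theta$, and $I_\theta$ is locally Lipschitz.

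*Step 1: a likely event.* Define
$$\Omega(y,r,C)=\Big\{\sup_{|u-y|\le r}\|n^{-1}\nabla^2\ell_n(u)+I_y\|\le Cr\Big\}.$$
Apply Bernstein's inequality to the Hessian at $y$ and to the sample mean of $B$. This gives $C_1$ and $\delta>0$ such that $P_y^n(\Omega(y,r,C_1)^c)\le Ce^{-cnr^2}$ for $y\in K'$ and $r\le\delta$. Shrink $\delta$ so that $-n^{-1}\nabla^2\ell_n\succeq I_y/2$ throughout the $\delta$-ball on the event $\Omega(y,\delta,C_1)$.

For $\theta\in K'$ and any fixed $c'>0$, the following hold with $P_\theta^n$-probability at least $1-\tau_n$:

- the events $\Omega(\theta,\delta,C_1)$ and $\Omega(\theta,2\sigma M,C_1)$ occur;
- $\hat\theta_n$ is a root of $\nabla\ell_n$ within $\delta$ of $\theta$;
- $|n^{-1}\nabla\ell_n(\theta)|\le c'\sigma M$.

For small $c'$, strong concavity then gives $|\hat\theta_n-\theta|\le\sigma M/2$.

Let $C_0$ be $2C_1$ plus a Lipschitz constant of $I$ on $K'$. For $y\in K'$ put
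$$E_y=\{\nabla\ell_n(\hat\theta_n)=0,\ |\hat\theta_n-y|\le\sigma\eta\}\cap\Omega(y,\sigma M,C_0).$$
If $\theta\in K$ and the likely event occurs, then every $y$ within $\sigma\eta$ of $\hat\theta_n$ satisfies $|y-\theta|\le\sigma M$ and $z\in E_y$. Let $J_\theta$ be the restriction of $P_\theta^n(dz)\mathsf T_n(dy\mid z)$ to the set where one of these two conditions fails. Its mass is at most $\tau_n$.

*Step 2: the probability of $E_y$.* Let $\omega$ be the volume of the unit ball, and let $d_y$ be the $N(0,I_y^{-1})$ density at zero. We show that, uniformly on $K'$,
$$P_y^n(E_y)=(1+o(1))\,\omega\eta^kd_y.\tag{B.1}$$
Put $\Delta=\sigma I_y^{-1}\nabla\ell_n(y)$. On the likely event for $\theta=y$, Taylor's formula gives $|\Delta|=(1+O(\sigma M))\sqrt n|\hat\theta_n-y|$. Also $\tau_n=o(\eta^k)$. It therefore suffices to show that, along any sequence $y_n\to y$ in $K'$, the measures
$$m_n=\eta^{-k}P^n_{y_n}(\Delta/\eta\in\cdot)$$
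converge on every ball to $d_y$ times Lebesgue measure.

We use the standard Fourier argument for local limit theorems (Breiman, 1968, Chapter 10). Let $\psi_n$ be the characteristic function of $\Delta$. Third moments are bounded, so $\psi_n(t)\to e^{-t^\top I_y^{-1}t/2}$ and $|\psi_n(t)|\le e^{-c|t|^2}$ for $|t|\le c\sqrt n$. Let $q$ be continuous and integrable, with compactly supported Fourier transform $\hat q$. Since $1/\eta=o(\sqrt n)$, Fourier inversion and dominated convergence give
$$\int q\,dm_n=c_k\int\hat q(\eta t)\psi_n(t)\,dt\to d_y\int q,$$
where $c_k$ is the inversion constant.

Choose such a $q$ that is strictly positive, for instance a Fejér kernel convolved with a Gaussian. Apply the display to $q(u)e^{is^\top u}$ for each $s$. By Lévy's continuity theorem, $q\,dm_n$ converges weakly to $d_y\,q\,du$. Dividing by $q$ on a ball proves (B.1).

*Step 3: change of measure.* Set $\mathsf S_n(\cdot\mid y)=P_y^n(\cdot\mid E_y)$ for $y\in K'$, and use a fixed law for other $y$. On $E_y$,
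$$|\nabla\ell_n(y)|=|\nabla\ell_n(y)-\nabla\ell_n(\hat\theta_n)|\le Cn\sigma\eta.$$
So for $|\theta-y|\le\sigma M$,
$$\ell_n(\theta)-\ell_n(y)=-\tfrac n2(\theta-y)^\top I_y(\theta-y)+O(\eta M+\sigma M^3),$$
and the error tends to zero. On $\{|y-\theta|\le\sigma M,\ z\in E_y\}$, the joint law equals
$$e^{\ell_n(\theta)-\ell_n(y)}\,\frac{P_y^n(E_y)}{\omega(\sigma\eta)^k}\,dy\;\mathsf S_n(dz\mid y).$$
Substituting (B.1) and the expansion completes the proof. ∎

### B.2. Proof

*(i)* Choose $M$ as above with $\kappa_n=o(M^2)$. For $|y-\theta|\le\sigma M$, the Lipschitz property of $I$ gives
$$\phi_n(\theta\mid y)/\phi_n(y\mid\theta)=e^{O(\sigma M^3)}=1+o(1).$$
Moreover, $N_{\theta,n}(|y-\theta|>\sigma M)\le\tau_n$, and $\tau_n\le e^{-\kappa_n}$ for large $n$. Taking the $y$-marginal in Lemma B.1 gives (2.2). Taking the $z$-marginal gives (2.3).

*(ii)* For $\alpha\in\{1/4,3/4\}$, let $\mathcal A(P,Q)=\int(dP)^\alpha(dQ)^{1-\alpha}$. Applying a common kernel to $P$ and $Q$ cannot decrease $\mathcal A$.

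Each of (2.2) and (2.3) says that the simulated law is at most $1+\varepsilon_n$ times its target, plus a measure of mass at most $e^{-\kappa_n}$. Suppose that $P'$ and $Q'$ are related in this way to $P$ and $Q$. Subadditivity of fractional powers and Hölder's inequality give
$$\mathcal A(P',Q')\le(1+\varepsilon_n)\mathcal A(P,Q)+Ce^{-\kappa_n/4}.$$

Take the parameter values $1+d$ and $1$, where $d=\kappa^{1/2}n^{-1/3}$. Let $\mathcal A_P$ and $\mathcal A_N$ be the affinities in the Poisson and Gaussian experiments. Since $I_\theta^{-1}=\theta$,
$$
\begin{aligned}
-\log\mathcal A_P&=n\{1+\alpha d-(1+d)^\alpha\}=\tfrac{\alpha(1-\alpha)}2\,n\big\{d^2-\tfrac{2-\alpha}3d^3\big\}+o(1),\\
-\log\mathcal A_N&=\frac{\alpha(1-\alpha)nd^2}{2\{1+(1-\alpha)d\}}+o(1)=\tfrac{\alpha(1-\alpha)}2\,n\{d^2-(1-\alpha)d^3\}+o(1).
\end{aligned}
$$
Both affinities equal $\exp\{-3\kappa_n/32+O(1)\}$, so $e^{-\kappa_n/4}$ is negligible against them. The log-ratio $\log(\mathcal A_P/\mathcal A_N)$ tends to $\kappa^{3/2}/64$ for $\alpha=3/4$, and to $-\kappa^{3/2}/64$ for $\alpha=1/4$.

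But (2.2) would imply $\mathcal A_P\le(1+o(1))\mathcal A_N$ for both values of $\alpha$, and (2.3) would imply $\mathcal A_N\le(1+o(1))\mathcal A_P$ for both. Each is a contradiction. ∎

## Appendix C. Proof of Theorem 3.3

Choose $M\to\infty$ with $\kappa_n=o(M^2)$ and $M=o(\min\{n^{1/6},\sqrt n\,b_n\})$. Let $K$ contain the supports of the rescaled weights for large $n$. For any rule define
$$\Lambda_n(\mu_n;\rho)=\iint g_n(y,\mu_n(z))\,\mathsf S_n(dz\mid y)\,\rho_n(y)\,dy\ \ge\ G_n(\rho).$$

Suppose that $\rho\prec\rho'$. Since $\sigma M=o(b_n)$, there is $\beta>0$ such that, for large $n$, $(1+\beta)\rho_n(\theta_1)\le\rho_n'(\theta_2)$ whenever $|\theta_1-\theta_2|\le\sigma M$. Integrate $L(\theta,\mu_n(z))$ against the identity in Lemma B.1, and then integrate over $\theta$. The density $\phi_n(\cdot\mid y)$ has mass at most $\tau_n$ beyond distance $\sigma M$ from $y$. Hence, for every rule and utility,
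$$r_n(\mu_n;\rho)\le\Lambda_n(\mu_n;\rho')+\tau_n,\qquad\Lambda_n(\mu_n;\rho)\le r_n(\mu_n;\rho')+\tau_n.\tag{C.1}$$

Next, if $|y'-y|\le\sigma\eta$ and $|\theta-y|\le\sigma M$, then $\log\{\phi_n(\theta\mid y')/\phi_n(\theta\mid y)\}=O(\eta M+\sigma\eta M^2)=o(1)$. So, uniformly in $\mu$ and the utility,
$$g_n(y',\mu)=(1+o(1))\,g_n(y,\mu)+O(\tau_n).\tag{C.2}$$

Fix $\varepsilon>0$.

*Lower bound.* For small $s>0$ we have $\rho-\varepsilon\chi\le(\rho-s)_+\prec\rho$. The second inequality in (C.1) gives
$$r_n^*(\rho)\ge G_n(\rho)-\varepsilon G_n(\chi)-\tau_n.$$

*Gaussian rule.* Apply (C.2) twice with $y'=\hat\theta_n(z)$. For $\mathsf S_n(\cdot\mid y)$-almost every $z$, this gives $g_n(y,\mu_n^G(z))\le(1+o(1))g_n(y)+\tau_n$. Let $\rho''$ be any weight with $\rho''\prec\rho+\varepsilon\chi$. Since $\rho\le C\chi$, the first inequality in (C.1) yields, for large $n$,
$$r_n(\mu_n^G;\rho'')\le G_n(\rho)+2\varepsilon G_n(\chi)+\tau_n.\tag{C.3}$$
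In particular this holds for $\rho''=\rho$.

*Bayesian rule.* Take $\rho''=\rho+\varepsilon(\chi-s)_+$, where $0<s<\min_{\operatorname{supp}\rho}\chi$. Then $\rho\prec\rho''\prec\rho+\varepsilon\chi$. By (A.2) with $\mu_n=\mu_n^G$, the bound (C.3) also holds for $r_n(\mu_n^B;\rho)$.

For each fixed $\varepsilon$, the remainders are below $e^{-\kappa_n}$ from some $n$ onward, and that $n$ does not depend on the utility or the marginals. Letting $\varepsilon$ decrease slowly with $n$ completes the proof. ∎

## Appendix D. Proof of Theorem 3.6

Use Appendices B and C with $M=\log n$, so that $\tau_n=o(1/n)$. The bounds below are uniform for $y$ in a compact subset of $\Theta$. Let $\xi_y\sim N(0,I_y^{-1})$, and write
$$\overline W(y,\mu)=\mathbb EW(y+\sigma\xi_y,\mu),\qquad D_vF(y)=F(y+v)+F(y-v)-2F(y).$$
For $F=W(\cdot,\mu)$ or $F=W^*$, boundedness and Assumption 3.2(i) give, for all $v$,
$$|F(y+v)-F(y)|\le C|v|,\qquad D_vF(y)\ge-C|v|^2.$$

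*Step 1: reduction.* Evaluating $g_n(y,\mu)$ at some $\mu\in A(y)$ gives
$$g_n(y)\le\tfrac12\mathbb E\big[D_{\sigma\xi_y}W^*(y)+C\sigma^2|\xi_y|^2\big].$$
The term in brackets is nonnegative, and the density of $\xi_y$ is at most $Ce^{-c|\cdot|^2}$. For a smooth weight $\chi$ we have $\int\chi D_vW^*=\int W^*D_v\chi\le C|v|^2$. Hence $G_n(\chi)=O(1/n)$, and Theorem 3.3 gives $r_n^*(\rho)=G_n(\rho)+o(1/n)$.

Define
$$f_n(y)=n\int\{g_n(\hat\theta_n,\mu_n^P)-g_n(\hat\theta_n)\}\,\mathsf S_n(dz\mid y).$$
The term in braces equals $\max_\mu\overline W(\hat\theta_n,\mu)-\overline W(\hat\theta_n,\mu_n^P)$, which is at most $2\sup_\mu|\overline W-W|(\hat\theta_n,\mu)$. By Assumption 3.2(ii),
$$|D_vW(y,\mu)|\le C|v|^2+C|v|\,1\{|v|\ge\operatorname{dist}(y,\Gamma)\}.$$
Therefore
$$0\le f_n(y)\le C+C\sqrt n\,e^{-cn\operatorname{dist}(y,\Gamma)^2}.\tag{D.1}$$
In particular, $\int\chi f_n=O(1)$. Apply (C.1) and (C.2) with $(\rho-s)_+\prec\rho\prec\rho+s\chi$, and let $s\downarrow0$. We obtain
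$$n\{r_n(\mu_n^P;\rho)-r_n^*(\rho)\}=\int\rho f_n+o(1).\tag{D.2}$$

*Step 2: $f_n\to0$ almost everywhere.* Let $y\notin\Gamma$ and $y_n\to y$. Uniformly in $\mu$,
$$n(\overline W-W)(y_n,\mu)\to\tfrac12\operatorname{tr}\{I_y^{-1}\nabla^2W(y,\mu)\}.$$
Maximizers of $W(y_n,\cdot)$ and of $\overline W(y_n,\cdot)$ have all their limit points in $A(y)$. So $f_n(y)\to0$ whenever $\nabla^2W(y,\cdot)$ is constant on $A(y)$. We show that this is true for almost every $y$.

For distinct treatments $t_1,\dots,t_m$, with $t_{m+1}=t_1$, put
$$q(\theta;x_1,\dots,x_m)=\sum_{i=1}^m\{w(\theta,x_i,t_{i+1})-w(\theta,x_i,t_i)\}.$$
The Hessian of a $C^2$ function vanishes almost everywhere on its zero set. By Fubini's theorem, almost every $y\notin\Gamma$ has the following property: for each of the finitely many cycles and $F_X^m$-almost every tuple, $q(y)=0$ implies $\nabla^2q(y)=0$.

Fix such a $y$ and $\mu,\mu'\in A(y)$. For treatments $s\ne t$, let $\alpha_{st}(dx)=\mu(s\mid x)\mu'(t\mid x)F_X(dx)$. Both couplings have marginal $F_T$, so the masses of the $\alpha_{st}$ form a circulation on $\mathcal T$. A circulation is a nonnegative combination of cycles. Thus $W(\cdot,\mu')-W(\cdot,\mu)$ is a nonnegative combination of integrals of the functions $q$ against products of the normalized measures $\alpha_{t_it_{i+1}}$. These products are absolutely continuous with respect to $F_X^m$.

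By Kantorovich duality (Villani, 2009, Theorem 5.10), there are functions $u$ and $p$ with $w(y,x,t)=u(x)+p(t)$ almost surely under every optimal coupling. Hence $q(y)=0$ almost surely under each product. It follows that $\nabla^2W(y,\mu')=\nabla^2W(y,\mu)$.

*Step 3: the limit near $\Gamma$.* For $y\in\Gamma$, let $\dot W(h,\mu)=\int\dot w_y(x,t;h)\,d\mu$. By (2.1), $W^*$ has directional derivative $\dot W^*(h)=\max_{A(y)}\dot W(h,\cdot)$. Put $\dot L=\dot W^*-\dot W$. By Assumption 3.2(i), $\dot W(\cdot,\mu)$ is sublinear.

Rademacher's theorem on $\Gamma$ shows that $\dot W^*$ is linear on $\nu_y^\perp$ for $\mathcal H$-almost every $y$. A sublinear function dominated by a linear function on a subspace equals it there, and is then additive along that subspace. So for such $y$ and all $\mu\in A(y)$,
$$\dot L(h,\mu)=a_+(\mu)(\nu_y^\top h)_++a_-(\mu)(\nu_y^\top h)_-.$$

Let $y_n=y+\sigma h_n$ with $h_n\to h$, and suppose that $u=\nu_y^\top h/\sqrt{v_y}\ne0$. Uniformly in $\mu$,
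$$
\begin{aligned}
\sqrt n\,L(y_n,\mu)&=\sqrt n\,L(y,\mu)+\dot L(h,\mu)+o(1),\\
\sqrt n\,g_n(y_n,\mu)&=\sqrt n\,L(y,\mu)+\mathbb E\dot L(h+\xi_y,\mu)+o(1).
\end{aligned}
$$
The second line and (2.1) give
$$\sqrt n\,g_n(y_n)\to\sqrt{v_y}\,m(u),\qquad m(u)=\min_{A(y)}\{a_+\Psi(u)+a_-\Psi(-u)\}.$$

Now let $\mu_n\in A(y_n)$. Its limit points lie in $A(y)$, where $\dot L\ge0$. The first line therefore forces both $\sqrt nL(y,\mu_n)\to0$ and $\dot L(h,\mu_n)\to0$. Each limit point has $a_+=0$ if $u>0$, and $a_-=0$ if $u<0$.

Define
$$\underline m(u)=\underline a_+\Psi(u)1\{u<0\}+\underline a_-\Psi(-u)1\{u>0\},$$
and define $\overline m$ in the same way from $\overline a_\pm$. The sequences $h_n$ and $\mu_n$ were arbitrary. Hence all limit points of $\sigma f_n(y+\sigma h)$ lie between $\sqrt{v_y}(\underline m-m)(u)$ and $\sqrt{v_y}(\overline m-m)(u)$.

*Step 4: integration.* The set where two of the hypersurfaces meet is relatively closed and $\mathcal H$-null. By (D.1), a small neighborhood of it contributes arbitrarily little to the limit in (D.2). Elsewhere, a partition of unity reduces the problem to a single $C^1$ graph in some direction $e$.

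Use coordinates $y+\sigma te$, with $y\in\Gamma$. The volume element is $\sigma|\nu_y^\top e|\,dt\,d\mathcal H(y)$. By Step 2, (D.1) and dominated convergence, the region $|t|>t_0$ contributes at most $o(1)+Ce^{-ct_0^2}$. On $|t|\le t_0$, the function $\sigma f_n$ is bounded, so Fatou's lemma applies in both directions.

Let $t_0\to\infty$ and substitute $u=t\nu_y^\top e/\sqrt{v_y}$. Since $\int m=c_y$ and $\int_0^\infty\Psi(-u)\,du=\mathbb E\xi_+^2/2=1/4$, we obtain the two stated bounds.

Finally, $\underline m\ge m$ for $u\ne0$ by definition. If their integrals agree, letting $u\to0$ from both sides gives (3.2). Conversely, (3.2) implies
$$a_+\Psi(u)+a_-\Psi(-u)\ge(a_++a_-)\Psi(-|u|)\ge\underline m(u)$$
on $A(y)$, so the integrals agree. ∎
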